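# On the depth of blended Anderson / NGMRES acceleration near channel shear flows: a logarithmic law at large Reynolds number

Claude

*Autonomous unpublished manuscript*

## Abstract

He and Rebholz analyzed AAg, a blend of Anderson acceleration (AA) and nonlinear GMRES (NGMRES), for the Navier–Stokes Picard iteration with small data. Their computations with large data needed a sufficiently large depth, which they increased adaptively. We ask how the depth must scale with the Reynolds number $Re$. We consider large $Re$ and smooth positive shear flows with nonzero wall shear in a 2D or 3D periodic channel.

At such a flow the linearized Picard map has spectral radius $\frac1{6\pi}\log Re+O(\sqrt{\log Re})$. In the limit of small initial errors, two further results hold. First, if the depth is below $c\log Re$, the undamped AA extrapolation with any bounded coefficients amplifies the residual by at least $\exp(Re^{1/25})$ on an open set of error directions. Second, for generic directions, adaptive AAg reduces the residual by a factor $\tau\in[\exp(-Re^{1/25}),Re^{-1}]$ in $O(\log Re\,\log\frac1\tau)$ steps. This count is worst-case optimal, up to a constant, among extrapolation methods with bounded coefficients. Finally, with suitably prescribed coefficients, the AA extrapolation converges locally at depth $C\log Re$, while the NGMRES extrapolation needs only $m=1$.

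## 1 Introduction

Extrapolation is widely used to improve the Picard iteration for the steady Navier–Stokes equations (NSE). Write $q$ for the Picard map, $g$ for the nonlinear residual, and $m_n=\min\{m,n\}$. AA [1] and NGMRES [2] form their iterates as

$$u_{n+1}=\sum_{j=n-m_n}^{n}\alpha_j\,q(u_j),\tag{1.1}$$

$$u_{n+1}=\alpha_{n+1}\,q(u_n)+\sum_{j=n-m_n}^{n}\alpha_j\,u_j,\tag{1.2}$$

respectively. The coefficients depend on $n$ and sum to one.

The blended method AAg, introduced by He [3], uses (1.1) with coefficients that minimize $\|\sum_j\alpha_jg(q(u_j))\|_{V'}$. Let $\gamma_{n+1}$ be this minimum divided by $\|g(u_n)\|_{V'}$. *Adaptive AAg*, due to He and Rebholz [4], starts with some $m\ge1$ and raises $m$ by one whenever

$$\left|\gamma_{n+1}-\frac{\|g(u_{n+1})\|_{V'}}{\|g(u_n)\|_{V'}}\right|<0.01.\tag{1.3}$$

The theory in [4] assumes that the Picard contraction bound $\kappa$ is less than one, whereas the experiments there have $\kappa\gg1$. In the hardest tests, small depths fail and the rule (1.3) works well. At small constant depths NGMRES does slightly better than AAg, although both minimize true residuals in the same norm. These observations suggest the question studied here:

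> *How must the depth grow with the Reynolds number? Is that growth forced by the flow, by the optimization problem, or by the form (1.1) of the extrapolation?*

Existing results do not settle this. The noncontractive theories of AA [6] and NGMRES [7], like the earlier NSE analysis [5], bound a single step in terms of an optimization gain that is known only after the step is taken. For affine maps, Walker and Ni [8] related full-depth AA to GMRES. De Sterck, He and Krzysik [9] showed that the residual polynomial of AA gains a zero at the origin every $m+1$ steps, a fact on which our depth bound relies. Lerman and Zhang [10] found sharp depth thresholds for AA to beat an affine contraction. None of these works determines a dependence on $Re$.

There is also a substantial literature on the steady NSE linearized at shear flows, for example [11, 12, 13]. In our notation it concerns the single point $\lambda=1$ of the resolvent of the linearized Picard map. We need that resolvent on a large part of the complex plane.

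We answer the question near positive shear flows in a periodic channel, such as plane Poiseuille flow, for large $Re$. Here $\kappa$ is proportional to $Re$.

First, the Picard spectral radius is asymptotic to $\frac1{6\pi}\log Re$, whatever the profile and in both dimensions (Theorem 3.1). The cause lies at the walls. Outside a viscous layer of thickness $Re^{-1/3}$, a Picard step acts like integration with respect to the logarithm of the wall distance.

Second, for small initial errors in generic directions, adaptive AAg attains the optimal worst-case order of iteration count over a wide range of tolerances (Theorem 4.1).

Third, the need for depth comes from (1.1). Below depth $c\log Re$, no bounded choice of its coefficients prevents a very large amplification of some small errors (Theorem 4.2). With prescribed coefficients, depth $C\log Re$ gives local convergence, and (1.2) achieves the same rate with $m=1$ (Theorem 4.3).

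Section 2 fixes notation and reduces the linearized Picard map to a scalar problem. Section 3 locates its spectrum, Section 4 treats the accelerated methods, and Section 5 concludes. Three lemmas are proved in the Appendix.

## 2 Notation and Preliminaries

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $\Omega$ be $\mathbb T\times(0,1)$ or $\mathbb T^2\times(0,1)$. The streamwise coordinate is $x_1$, the wall-normal coordinate is $y$, and $v_\perp$ denotes the wall-normal component of $v$. The norm $\|\cdot\|$ is that of $L^2(\Omega)$, or of $L^2(0,1)$ for functions of $y$.

The space $V$ consists of the divergence-free $H^1$ fields that vanish at $y=0,1$, with norm $\|\nabla v\|$. Its dual is $V'$. Spaces are complexified when spectra are discussed.

### 2.1 NSE preliminaries

Throughout, the profile $U$ satisfies

$$U\in C^\infty[0,1],\qquad U>0\text{ in }(0,1),\qquad U(0)=U(1)=0,\qquad U'(0)U'(1)\neq0.\tag{2.1}$$

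Positive constants $c,C$, with or without numerical subscripts, depend only on $U$. We always assume that $Re=\nu^{-1}$ exceeds a threshold depending only on $U$.

With $f=-\nu U''e_1$, the residual and the Picard map are defined, for all $\chi\in V$, by

$$(g(u),\chi)=\nu(\nabla u,\nabla\chi)+(u\cdot\nabla u,\chi)-(f,\chi),$$

$$\nu(\nabla q(u),\nabla\chi)+(u\cdot\nabla q(u),\chi)=(f,\chi).$$

Both maps are smooth, and $u^*=U(y)e_1$ satisfies $g(u^*)=0$ and $q(u^*)=u^*$. The bound used in [4] is $\kappa=M\nu^{-2}\|f\|_{-1}$, where $M$ is the continuity constant of the trilinear form. Here it is a constant multiple of $Re$.

Let $(\mathcal Ov,\chi)=\nu(\nabla v,\nabla\chi)+(U\partial_1v,\chi)$. Then $\|\mathcal O\|\le C$ and $\|\mathcal O^{-1}\|\le Re$ as maps between $V$ and $V'$. The derivatives $Q=q'(u^*)$ and $L=g'(u^*)$ satisfy

$$Qh=-\mathcal O^{-1}(h_\perp U'e_1),\qquad L=\mathcal O(I-Q),\qquad \|\nabla Qh\|\le C\,Re\,\|h_\perp\|.\tag{2.2}$$

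In particular, $Q$ is compact on $V$.

### 2.2 Picard preliminaries

Set $d(y)=\min\{y,1-y\}$, which is comparable to $U$. We use the variable $s=\int_{1/2}^y dy/U$, which ranges over $\mathbb R$. A prime denotes $\partial_y$, a dot denotes $\partial_s=U\partial_y$, and $(\cdot,\cdot)_s$ and $\|\cdot\|_s$ refer to $L^2(ds)$.

For $0<\epsilon\le\nu$ and $k\ge1$, put $\Delta_k=\partial_y^2-k^2$. On $H_0^2(0,1)$ define the sesquilinear forms

$$T(\phi,\chi)=(\dot\phi,\dot\chi)_s+k^2(U\phi,U\chi)_s,\qquad A(\phi,\chi)=\epsilon(\Delta_k\phi,\Delta_k\chi),$$

$$N(\phi,\chi)=(U'\phi,\dot\chi)_s,\qquad W(\phi,\chi)=(U'\phi,U'\chi)_s.$$

Write $T(\phi)=T(\phi,\phi)$, and similarly for the other forms. Set $\|\phi\|_E^2=T(\phi)+A(\phi)$. Since $\Re[e^{i\pi/4}(T-iA)(\phi)]=\|\phi\|_E^2/\sqrt2$, the equation

$$(T-iA)(K\psi,\chi)=N(\psi,\chi)\qquad\forall\chi\in H_0^2\tag{2.3}$$

defines a compact operator $K=K_{\epsilon,k}$ with $\|K\psi\|_E\le C\|\psi\|_s$.

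The following reduction is the analogue of Squire's transformation [14]. The operator $Q$ preserves each Fourier mode $e^{i\mathbf k\cdot x}$. Suppose $k_1>0$, and let $k=|\mathbf k|$ and $\epsilon=\nu/k_1$. Let $\psi$ and $\phi$ be the coefficients of $h_\perp$ and $(Qh)_\perp$ in this mode. Test $\mathcal OQh=-h_\perp U'e_1$ with the divergence-free field $(i\chi'\mathbf k/k^2,\chi)e^{i\mathbf k\cdot x}$, and divide by $ik_1/k^2$. The result is (2.3), so $\phi=K\psi$.

Modes with $k_1<0$ give the complex conjugate operators, and modes with $k_1=0$ give $\phi=0$. Since $Qh$ depends only on $h_\perp$, the nonzero eigenvalues of $Q$ are exactly those of these operators $K$ and their conjugates.

Define

$$\delta=\epsilon^{1/3},\qquad \Lambda=\max\Big\{0,\log\frac1{4k\delta}\Big\}.$$

The largest value of $\Lambda$ over all modes is $\frac13\log Re-\log4$, attained at $k=k_1=1$.

**Lemma 2.1.** *The following hold for $\phi\in H_0^2(0,1)$.*

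1. *$\|\phi/d^2\|+\|\phi'/d\|\le C\|\Delta_k\phi\|$ and $\|\phi\|_s+\|\phi/d\|\le C\|\phi'\|$.*
2. *For fixed $a\ge1$, on $\{d\le a\delta\}$ we have $\sup|\phi|^2+\int|\phi|^2ds\le C(a)A(\phi)$.*
3. *On $\{d\ge1/(4k)\}$ we have $\sup|\phi|^2+\int|\phi|^2ds\le CT(\phi)$.*
4. *$k\|\phi\|^2\le CT(\phi)$, $\ \|\phi\|_s\le C(1+\Lambda)\|\phi\|_E$, and $\|\phi\|_s^2\le C(W(\phi)+T(\phi))$.*
5. *If $\phi=0$ on $\{d\le\delta\}$, then $A(\phi)\le C\big(\|\ddot\phi-k^2U^2\phi\|_s^2+\|\dot\phi\|_\infty^2\big)$.*

*Proof.* We have $\|\Delta_k\phi\|^2=\|\phi''\|^2+2k^2\|\phi'\|^2+k^4\|\phi\|^2$. Hence (1) follows from Hardy's inequalities, and (2) follows from $|\phi|\le d^{3/2}\|\phi''\|$.

On the set in (3), $kU\ge c$. Thus $T$ controls the $H^1(ds)$ norm there, which gives (3).

For $d\le1/(4k)$, part (3) and Cauchy–Schwarz give $|\phi|^2\le CT(\phi)(1+\log\frac1{4kd})$. Integrating in $y$, and using $k\le Ck^2U$ elsewhere, proves the first bound in (4). Integrating in $s$ over $\delta<d<1/(4k)$, and using (2) and (3), proves the second. The third holds because $U'^2+U^2\ge c$.

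For (5), use $U^2\Delta_k\phi=\ddot\phi-k^2U^2\phi-U'\dot\phi$ and $dy=U\,ds$. On $\{d\ge\delta\}$, both $\epsilon U^{-3}$ and its integral in $s$ are at most $C$. ∎

In particular,

$$\|K\psi\|_E\le C\|\psi'\|,\qquad \|K\|_E\le C(1+\Lambda).\tag{2.4}$$

## 3 Spectral analysis of the Picard iteration

The first lemma identifies the largest eigenvalues in each Fourier mode.

**Lemma 3.1.** *There is $\Lambda_0$, depending only on $U$, such that the following hold when $\Lambda\ge\Lambda_0$.*

- *The spectral radius of $K$ is at most $\frac\Lambda{2\pi}+C\sqrt\Lambda$.*
- *On the circle $|\lambda-\frac{i\Lambda}{2\pi}|=\frac\Lambda{8\pi}$, we have $\|(\lambda-K)^{-1}\|_E\le C/\Lambda$.*
- *Exactly two eigenvalues, counted with algebraic multiplicity, lie inside this circle. Both are within $C\sqrt\Lambda$ of its center.*

The second lemma confines all eigenvalues to a bounded part of a vertical strip, with a notch that leaves the point $1$ outside:

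$$\Sigma=\{\lambda:\ |\Re\lambda|<C_0,\ \ \operatorname{dist}(\lambda,[1,\infty))>c_0,\ \ |\lambda|<R\},\qquad R=C_1\log Re.$$

**Lemma 3.2.** *The constants $C_0\ge2$, $c_0\in(0,\frac12)$ and $C_1$ can be chosen so that the following holds in every mode with $k_1>0$. If $\lambda\notin\Sigma$, $\psi\in H_0^2$ and $\phi=K(\psi+\lambda^{-1}\phi)$, then $\|\phi\|\le C|\lambda|^2\|\psi'\|$.*

Both lemmas are proved in the Appendix.

**Theorem 3.1.** *Assume (2.1) and let $Re$ be sufficiently large.*

*(a) The spectral radius of $Q$ is $\frac1{6\pi}\log Re+O(\sqrt{\log Re})$.*

*(b) The spectrum of $Q$ lies in $\Sigma$, and $\|(\lambda-Q)^{-1}\|_{V\to V}\le C\,Re$ for $\lambda\notin\Sigma$.*

*(c) There are integers $Re^{1/4}\le k_-<k_+\le Re^{1/2}$ and, for each integer $k\in[k_-,k_+]$, an eigenvalue $\lambda_k$ of $Q$ in the mode $e^{ikx_1}$, such that*

$$|\lambda_{k_-}|\ge\tfrac1{40}\log Re,\qquad|\lambda_{k_+}|\le C,\qquad|\lambda_{k+1}-\lambda_k|\le C\,Re^{-1/8}\log Re.$$

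**Remark 3.1.** By (b) and (2.2), $\|L^{-1}\|\le C\,Re^2$. A linearized Picard step acts on residuals through $H=LQL^{-1}$, that is,

$$Hr=-(\mathcal O^{-1}r)_\perp U'e_1.\tag{3.1}$$

In 3D, on fields independent of $x_1$, this is $Re$ times a fixed nonzero operator. Hence the one-step bound $\|g(q(u))\|_{V'}\le\kappa\|g(u)\|_{V'}$ used in [4] has the correct order in 3D. No sharpening of that bound could reveal the logarithm.

*Proof.* Part (a) follows from Lemma 3.1, from (2.4) for the modes with $\Lambda<\Lambda_0$, and from the maximal value of $\Lambda$.

For (b), let $\lambda\notin\Sigma$, so that $|\lambda|\ge\frac12$. Suppose $v=Q(h+\lambda^{-1}v)$. The set $\Sigma$ is symmetric under conjugation, so Lemma 3.2 and Parseval's identity give $\|v_\perp\|\le C|\lambda|^2\|\nabla h\|$. Then (2.2) gives $\|\nabla v\|\le C\,Re\,|\lambda|\,\|\nabla h\|$. Taking $h=0$ and using compactness shows that $\lambda-Q$ is invertible. The bound follows from $(\lambda-Q)^{-1}h=\lambda^{-1}h+\lambda^{-2}v$.

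For (c), write $K_k$ for the operator of the mode $e^{ikx_1}$, and put $\Lambda_k=\frac13\log(Re/k^2)-\log4$. Let $k_-=\lceil Re^{1/4}\rceil$, and let $k_+$ be the last integer with $\Lambda_k\ge\Lambda_0$. Let $\pi_k$ be the monic quadratic whose roots are the two eigenvalues of $K_k$ from Lemma 3.1.

Passing from $k$ to $k+1$ changes each term of $T$ and $A$ by a relative amount $O(1/k)$, and leaves $N$ unchanged. Therefore $\|K_{k+1}-K_k\|_E\le C\Lambda_k/k$. On the circle of Lemma 3.1 for $K_k$, the two resolvents then differ by at most $C/(k\Lambda_k)$. In particular, that circle encloses exactly two eigenvalues of $K_{k+1}$. For $\Lambda_0$ large they are the roots of $\pi_{k+1}$.

Integrate $\lambda^j$ times each resolvent around the circle, for $j=1,2$. This produces operators of rank at most two that differ in norm by $O(\Lambda_k^j/k)$. Taking traces, the $j$th power sums of the roots of $\pi_k$ and $\pi_{k+1}$ differ by $O(\Lambda_k^j/k)$.

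If $\lambda_k$ is a root of $\pi_k$, it follows that $|\pi_{k+1}(\lambda_k)|\le C\Lambda_k^2/k$. Hence $\pi_{k+1}$ has a root $\lambda_{k+1}$ within $C\Lambda_kk^{-1/2}$ of $\lambda_k$. This defines the sequence recursively. The endpoint bounds hold because $\Lambda_{k_-}=\frac16\log Re+O(1)$, $12\pi<40$, and $\Lambda_{k_+}\le\Lambda_0+1$. ∎

## 4 Convergence analysis of AAg

An *extrapolation method* forms $u_{n+1}$ as a real affine combination of the $u_j$ and $q(u_j)$ with $j\le n$. We start it from $u_0=u^*+th$, where $0\ne h\in V$, and define

$$\varrho_n(h)=\liminf_{t\to0}\frac{\|g(u_n)\|_{V'}}{\|g(u_0)\|_{V'}}.$$

The method has *bounded coefficients along $h$* if, at each fixed step, its coefficients remain bounded as $t\to0$. The bound may depend on the step and on $Re$. In that case, induction gives

$$g(u_n)=t\,Lp_n(Q)h+O(t^2),\qquad\deg p_n\le n,\qquad p_n(1)=1,\tag{4.1}$$

where $p_n$ is a real polynomial that may depend on $t$.

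For AAg this boundedness holds generically. The next lemma, proved in the Appendix, also gives the AAg form of the relation to GMRES (compare [3, 8]).

**Lemma 4.1.** *There is a dense $G_\delta$ set $\mathcal G\subset V$ with the following properties for $h\in\mathcal G$. AAg with any constant depth, and adaptive AAg, have bounded coefficients along $h$, and their $\varrho_n(h)$ are limits. For fixed $n\ge1$ and small $t$, adaptive AAg passes (1.3) at each of its first $n$ steps. For adaptive AAg,*

$$\varrho_n(h)=\min\left\{\frac{\|Lp(Q)h\|_{V'}}{\|Lh\|_{V'}}:\ p\text{ real},\ \deg p\le n,\ p(0)=0,\ p(1)=1\right\}.\tag{4.2}$$

### 4.1 Polynomial estimates

**Lemma 4.2.** *There is a real polynomial $P$ of degree at most $C\log Re$ with $P(0)=0$, $P(1)=1$ and $|P|\le\frac12$ on $\overline\Sigma$.*

*Proof.* We use Runge's pole-shifting argument on the set

$$\Sigma_\infty=\{|\Re\lambda|\le C_0,\ \operatorname{dist}(\lambda,[1,\infty))\ge c_0\},$$

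which does not depend on $Re$. Let $\mathcal A$ be the uniform closure on $\Sigma_\infty\cup\{1\}$ of the algebra of entire functions of exponential type that are bounded on $|\Re\lambda|\le C_0$.

For real $a>C_0$, the formula $(a-\lambda)^{-1}=\int_0^\infty e^{t(\lambda-a)}dt$ shows that $(a-\lambda)^{-1}\in\mathcal A$. The set of $a\in(1,\infty)$ with this property is closed in $(1,\infty)$ by continuity, and open by the geometric series. It is therefore all of $(1,\infty)$.

The function $(a-1)/(a-\lambda)$ equals $1$ at $\lambda=1$, and its modulus on $\Sigma_\infty$ is at most $(a-1)/c_0$. Taking $a$ close to $1$, we obtain an entire function $F$, independent of $Re$, with

$$|F(\lambda)|\le Ce^{C|\lambda|},\qquad|F(1)-1|\le\tfrac1{12},\qquad|F|\le\tfrac1{12}\text{ on }\Sigma_\infty.$$

Averaging $F(\lambda)$ with $\overline{F(\bar\lambda)}$ makes its Taylor coefficients real.

By Cauchy's estimates on $|\lambda|=2R$, the Taylor polynomial $F_J$ of degree $J$ differs from $F$ on $|\lambda|\le R$ by at most $Ce^{CR}2^{-J}$. This is at most $\frac1{12}$ for some $J\le C\log Re$. Since $0\in\Sigma$, we may take $P=(F_J-F_J(0))/(F_J(1)-F_J(0))$. ∎

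The opposite estimate uses three classical results. Let $\Gamma$ be a compact connected set with more than one point. Its logarithmic capacity satisfies $\operatorname{cap}\Gamma\ge\frac14\operatorname{diam}\Gamma$ [15]. Write $\|p\|_\Gamma=\max_\Gamma|p|$, and let $\deg p\le n$.

- **Bernstein–Walsh [15].** If $\Gamma\subset\{|\lambda|\le R\}$, then $|p(\lambda)|\le\|p\|_\Gamma\big((|\lambda|+R)/\operatorname{cap}\Gamma\big)^n$.
- **Pommerenke [16].** $\|p'\|_\Gamma\le\frac{en^2}{2\operatorname{cap}\Gamma}\|p\|_\Gamma$.
- **Carleman–Tsuji [17].** Let $w\ge0$ be continuous and subharmonic in $\mathbb C$, and let $0<4r\le R_1$. Suppose that for each $t\in[r,R_1]$, $w$ has a zero on $|\lambda|=t$, and each arc of that circle on which $w>0$ has angle at most $\theta(t)$. Then, with an absolute constant $C$,

$$\max_{|\lambda|\le r}w\le C\exp\Big(-\pi\int_{2r}^{R_1/2}\frac{dt}{t\,\theta(t)}\Big)\max_{|\lambda|\le R_1}w.$$

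**Lemma 4.3.** *There are a constant $C_2$ and a nonempty open set $\mathcal B\subset V\setminus\{0\}$ such that*

$$\frac{\|Lp(Q)h\|_{V'}}{\|Lh\|_{V'}}\ge\frac14Re^{-1/4}\exp\Big(-\frac{C_2nr}{\log Re}\Big)\max_{|\lambda|\le r}|p(\lambda)|\tag{4.3}$$

*for all $h\in\mathcal B$, all $r\ge1$, all $1\le n\le Re^{1/20}$, and all real $p$ of degree at most $n$.*

*Proof.* Let $\Gamma$ be the polygonal line through the eigenvalues $\lambda_k$ of Theorem 3.1(c). It lies in $\{|\Re\lambda|\le C_0,\ |\lambda|\le R\}$, and $\operatorname{cap}\Gamma\ge c\log Re$. Pommerenke's inequality gives

$$\|p\|_\Gamma\le\max_k|p(\lambda_k)|+Cn^2Re^{-1/8}\|p\|_\Gamma.$$

Since $n\le Re^{1/20}$, it follows that $\|p\|_\Gamma\le2\max_k|p(\lambda_k)|$.

For $p\neq0$, set $w=\frac1n\log^+(|p|/\|p\|_\Gamma)$ and $R_1=\frac1{40}\log Re$. We claim that

$$\max_{|\lambda|\le r}w\le\frac{C_2r}{\log Re}\qquad(r\ge1).\tag{4.4}$$

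For $r\ge R_1/4$ this follows from the Bernstein–Walsh inequality.

Next, for a large constant $r_0$, each circle $|\lambda|=t\in[r_0,R_1]$ meets $\Gamma$ at a point with $|\Re\lambda|\le C_0$. Since $p$ is real, $w$ vanishes there and at the conjugate point. We may therefore take $\theta(t)=\pi+C/t$. The exponential in the Carleman–Tsuji inequality is then at most $Cr/R_1$, which proves (4.4) for $r_0\le r\le R_1/4$. Enlarging $C_2$ covers $1\le r\le r_0$.

Choose eigenvectors $v_k$ for $\lambda_k$, in the modes $e^{ikx_1}$, with $\|Lv_k\|_{V'}=1$. Let $h_0=\sum_k\Re v_k$. Distinct Fourier modes are orthogonal in $V'$, and there are at most $Re^{1/2}$ terms. Hence

$$\frac{\|Lp(Q)h_0\|_{V'}}{\|Lh_0\|_{V'}}\ge Re^{-1/4}\max_k|p(\lambda_k)|.$$

Together with (4.4), this proves (4.3) at $h_0$ with $\frac12$ in place of $\frac14$.

In particular, $p\mapsto\|Lp(Q)h_0\|_{V'}$ is a norm on the finite-dimensional space of real polynomials of degree at most $Re^{1/20}$. So for $h$ in some neighborhood $\mathcal B$ of $h_0$, the left side of (4.3) is at least half its value at $h_0$, for all these polynomials at once. ∎

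### 4.2 Convergence with adaptive depth

**Theorem 4.1.** *Assume (2.1) and let $Re$ be sufficiently large.*

*(a) For $h\in\mathcal G$ and $n\ge1$, adaptive AAg satisfies*

$$\varrho_n(h)\le Re^4\exp(-cn/\log Re).$$

*(b) For $h\in\mathcal B$ and $1\le n\le Re^{1/20}$, every extrapolation method with bounded coefficients along $h$ satisfies*

$$\varrho_n(h)\ge\tfrac14Re^{-1/4}\exp(-C_2n/\log Re).$$

*(c) Let $\exp(-Re^{1/25})\le\tau\le Re^{-1}$. In the setting of (a), $\varrho_n(h)\le\tau$ once $n\ge C\log Re\log\frac1\tau$. For the methods and directions in (b), $\varrho_n(h)\le\tau$ requires $n\ge c\log Re\log\frac1\tau$.*

**Remark 4.1.** The set $\mathcal G\cap\mathcal B$ is dense in $\mathcal B$, and both bounds apply to adaptive AAg there. For such $h$ and small $t$ it has $m_n=n$. Thus (c) also gives the depth that the rule (1.3) reaches. Part (b) covers AA and NGMRES with any depth, relaxation or optimization norm, provided their coefficients are bounded along $h$.

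*Proof.* In (4.2), take $p(\lambda)=\lambda P(\lambda)^j$ with $j=\lfloor(n-1)/\deg P\rfloor$. The boundary of $\Sigma$ has length at most $CR$. Cauchy's formula and Theorem 3.1(b) give $\|p(Q)\|\le CR^2Re\,2^{-j}$. Since $\|L\|\|L^{-1}\|\le C\,Re^2$ and $j\ge n/\deg P-1$, part (a) follows.

Part (b) follows from (4.1) and from (4.3) with $r=1$.

For (c), the condition $\tau\le Re^{-1}$ allows the powers of $Re$ in (a) and (b) to be absorbed. Indices $n>Re^{1/20}$ satisfy the lower bound automatically, because $\log\frac1\tau\le Re^{1/25}$. ∎

### 4.3 The depth required by the AA extrapolation

Set $c_1=1/(eC_2)$.

**Theorem 4.2.** *Assume (2.1), let $Re$ be sufficiently large, and let $m+1\le c_1\log Re$. Consider any method of the form (1.1) with bounded coefficients along $h\in\mathcal B$. Then*

$$\varrho_n(h)\ge\frac14Re^{-1/4}\left(\frac{c_1\log Re}{m+1}\right)^{n/(m+1)}\qquad(1\le n\le Re^{1/20}).$$

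*If $m+1\le\frac12c_1\log Re$, then $\varrho_n(h)\ge\exp(Re^{1/25})$ at $n=\lfloor Re^{1/20}\rfloor$. For AAg and $h\in\mathcal G\cap\mathcal B$, no assumption on the coefficients is needed.*

**Remark 4.2.** Changing the optimization problem cannot remove this growth, since the theorem allows arbitrary bounded coefficients. The statement concerns amplification over a long finite horizon. It does not exclude convergence at later steps.

*Proof.* For (1.1), the polynomials in (4.1) obey $p_0=1$ and $p_{n+1}(\lambda)=\lambda\sum_{j=n-m_n}^n\alpha_jp_j(\lambda)$. By induction, $p_n$ vanishes at $0$ to order at least $n/(m+1)$. This is the memory effect of [9, Proposition 2.3].

The maximum principle, applied after dividing out this zero, gives

$$\max_{|\lambda|\le r}|p_n|\ge r^{n/(m+1)}|p_n(1)|=r^{n/(m+1)}\qquad(r\ge1).$$

Insert this in (4.3) with $r=\log Re/(C_2(m+1))$ to obtain the first claim. Under the hypothesis of the second claim, the base of the power is at least $2$ and the exponent is at least $c\,Re^{1/20}/\log Re$. The last claim follows from Lemma 4.1. ∎

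The next result shows that the order $\log Re$ is sharp for (1.1), and that (1.2) has no such obstruction.

**Theorem 4.3.** *Assume (2.1) and let $Re$ be sufficiently large. There is a periodic sequence of coefficients for (1.1), with $m\le C\log Re$, such that every $u_0$ sufficiently close to $u^*$ gives*

$$\limsup_{n\to\infty}\|\nabla(u_n-u^*)\|^{1/n}\le\exp(-c/\log Re).$$

*The same holds for (1.2) with $m=1$. The coefficients and the neighborhood of $u^*$ depend on $U$ and $Re$.*

*Proof.* Write $P(\lambda)=\sum_{j=1}^J\beta_j\lambda^j$, where $J=\deg P$. Take $J-1$ Picard steps, set $u_J=\sum_j\beta_jq(u_{j-1})$, and repeat. This is a method of the form (1.1) with $m=J-1$.

The map $u_0\mapsto u_J$ is smooth and fixes $u^*$. Its derivative there is $P(Q)$, whose spectral radius is at most $\frac12$. For each $\eta>0$, there is therefore an equivalent norm in which the map is locally Lipschitz with constant $\frac12+\eta$. The intermediate iterates depend smoothly on the start of the cycle. Hence the root convergence factor is at most $2^{-1/J}$.

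For (1.2), split $P$ into real linear and quadratic factors, each equal to $1$ at $\lambda=1$. A linear factor is realized by one relaxed Picard step. A quadratic factor $a_2\lambda^2+a_1\lambda+a_0$ is realized by

$$u_{n+1}=q(u_n),\qquad u_{n+2}=a_2q(u_{n+1})+a_1u_{n+1}+a_0u_n.$$

All these steps have the form (1.2) with $m=1$. The resulting cycle again has length $J$ and derivative $P(Q)$. ∎

## 5 Conclusions

Near a positive channel shear flow at large $Re$, the Picard spectrum extends along the imaginary axis to height about $\frac1{6\pi}\log Re$. The zero that the AA extrapolation inserts every $m+1$ steps amplifies the outer eigenmodes. A depth of order $\log Re$ is needed to offset this, and it is enough when the coefficients are suitably chosen. The adaptive rule of He and Rebholz avoids the obstruction, because for small generic errors it does not discard iterates.

Several questions remain open.

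- Theorems 4.1 and 4.2 take the initial error to zero at fixed $Re$ and $n$, so they give no basin of attraction.
- Theorem 4.3 uses prescribed coefficients. We have not shown that the least-squares coefficients of AAg at constant depth $C\log Re$, or of NGMRES at $m=1$, do as well.
- The constants are not explicit and the flows are parallel, so the results do not predict the depths observed in the benchmarks of [4]. Pipe flows and separated flows are natural next cases.

## Appendix

### Proof of Lemma 3.1

Let $I_0$ and $I_1$ be the components of $\{\delta<d<1/(4k)\}$ next to $y=0$ and $y=1$, viewed as intervals in $s$. Put $a_j=U'(j)$. On $I_j$ we have $1/U=1/(|a_j|d)+O(1)$, so the length $\ell_j$ of $I_j$ satisfies $|a_j|\ell_j=\Lambda+O(1)$.

*The model operator.* Let $Y=H_0^1(I_0)\oplus H_0^1(I_1)$, with norm $\|\dot p\|_s$. Define $S:Y\to Y$ by

$$\partial_s(Sp)=a_j(p-\langle p\rangle_j)\quad\text{on }I_j,$$

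where $\langle p\rangle_j$ is the mean over $I_j$. Integration by parts shows that $S$ is skew-adjoint.

Measure $s$ from an endpoint of $I_j$. The functions $e^{2\pi ils/\ell_j}-1$, for nonzero integers $l$, form an orthogonal eigenbasis with eigenvalues $a_j\ell_j/(2\pi il)$. Thus $S$ has two eigenvalues within $O(1)$ of each of $\pm\frac{i\Lambda}{2\pi}$. All the others have modulus at most $\frac\Lambda{4\pi}+O(1)$.

For $\psi\in H_0^2$, obtain $\Pi\psi\in Y$ by subtracting on each $I_j$ the affine function of $s$ with the same endpoint values. Then $\|\Pi\psi\|_Y\le\|\psi\|_E$.

Choose $\zeta\in C_c^\infty(I_0\cup I_1)$ equal to $1$ at $s$-distance at least $1$ from the endpoints, with $|\zeta|+|\dot\zeta|+|\ddot\zeta|\le C$. Define $X:Y\to H_0^2$ by $Xp=\zeta Sp$. We claim that, in the norms of $Y$ and $E$,

$$\|X\|\le C\Lambda,\qquad\|\Pi X-S\|\le C\sqrt\Lambda,\qquad\|K-X\Pi\|\le C\sqrt\Lambda.\tag{A.1}$$

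*Proof of (A.1).* Let $\|p\|_Y\le1$, and put $\omega=Sp$ and $\eta=\zeta\omega$. Then

$$\|p\|_\infty+\|\dot\omega\|_\infty\le C\sqrt\Lambda,\qquad\|\ddot\omega\|_s\le C.$$

Hence $|\omega|\le C\sqrt\Lambda\,\sigma$ at $s$-distance $\sigma$ from either endpoint of $I_j$. Also, $kU\le Ce^{-c\sigma}$ at distance $\sigma$ from the endpoint $d=1/(4k)$. Consequently

$$\|\dot\eta-\dot\omega\|_s+\|kU\eta\|_s+\|\ddot\eta\|_s+\|\dot\eta\|_\infty\le C\sqrt\Lambda.$$

Lemma 2.1(5) then gives $A(\eta)\le C\Lambda$. Since $\Pi\eta=\eta$, the first two bounds in (A.1) follow. We also obtain

$$(T-iA)(\eta,\chi)=\sum_j\int_{I_j}\dot\omega\,\dot{\bar\chi}\,ds+O(\sqrt\Lambda)\|\chi\|_E.\tag{A.2}$$

Now take $p=\Pi\psi$ with $\|\psi\|_E=1$. By Lemma 2.1(2) and (3), the endpoint values of $\psi$ are $O(1)$, and so is its $L^2(ds)$ norm outside $I_0\cup I_1$. On $I_j$, the affine function $\psi-p$ therefore has norm $O(\sqrt\Lambda)$. The function $(U'-a_j)\psi$ has norm $O(1)$ there, because $|U'-a_j|\le CkU$. Thus

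$$N(\psi,\chi)=\sum_ja_j\int_{I_j}p\,\dot{\bar\chi}\,ds+O(\sqrt\Lambda)\|\chi\|_E.$$

Replacing $a_jp$ by $\dot\omega$ changes each term by $a_j\langle p\rangle_j$ times a difference of endpoint values of $\bar\chi$. This is again $O(\sqrt\Lambda)\|\chi\|_E$. Comparing with (A.2) and using coercivity gives $\|K\psi-\eta\|_E\le C\sqrt\Lambda$, which completes (A.1).

*Transfer of the spectrum.* Let $|\lambda|\ge\Lambda/(4\pi)$, and let $\rho$ be the distance from $\lambda$ to the spectrum of $S$. That spectrum contains $0$, so $\rho\le|\lambda|$.

Suppose $\rho$ exceeds a sufficiently large multiple of $\sqrt\Lambda$. A Neumann series gives $\|(\lambda-\Pi X)^{-1}\|\le2/\rho$. The identity

$$(\lambda-X\Pi)^{-1}=\lambda^{-1}\big(I+X(\lambda-\Pi X)^{-1}\Pi\big)$$

bounds its left side by $C/\rho$. A second Neumann series gives $\|(\lambda-K)^{-1}\|_E\le C/\rho$.

These bounds also hold along the segments from $S$ to $\Pi X$ and from $X\Pi$ to $K$. The rank of the Riesz projection for the circle in the lemma is therefore constant along each segment. Finally, $\Pi X$ and $X\Pi$ have the same nonzero eigenvalues with the same algebraic multiplicities. All three assertions follow. ∎

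### Proof of Lemma 3.2

Put $z=1/\lambda$ and $D=\|\psi'\|$. The hypothesis reads

$$(T-iA-zN)(\phi,\chi)=N(\psi,\chi)\qquad\forall\chi\in H_0^2.\tag{A.3}$$

By (2.4), we can choose $C_1$ so that $R\ge2\|K\|_E$ in every mode. For $|\lambda|\ge R$ we then have $\|\phi\|\le C\|\phi\|_E\le C\|K\psi\|_E\le CD$. The other values of $\lambda$ require a weighted form of (A.3).

*The weighted equation.* Let $b\in\mathbb C$ with $|b|\le\frac14$, and set $\varphi=U^{-b}\phi$. Equation (A.3) gives $\phi\in H^4$, so $\phi=O(d^2)$, $\phi'=O(d)$ and $\phi''=O(1)$. Hence $\varphi\in H_0^2$.

Take $\chi=U^{-\bar b}\xi$ with $\xi\in C_c^\infty(0,1)$. Then

$$(\dot\phi-zU'\phi)\dot{\bar\chi}=\big(\dot\varphi+(b-z)U'\varphi\big)\big(\dot{\bar\xi}-bU'\bar\xi\big).$$

We use three further facts.

- Integration by parts gives $-(U'\dot\varphi,\xi)_s=N(\varphi,\xi)+(U''\varphi,\xi)$. The last term is $O(\|\varphi\|_E\|\xi\|_E)$ by Lemma 2.1(4).
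- Lemma 2.1(1) gives $\|U^{-b}\Delta_k(U^b\varphi)-\Delta_k\varphi\|\le C|b|\|\Delta_k\varphi\|$, and similarly for $\xi$ with exponent $-\bar b$.
- Lemma 2.1(1) also gives $\|U^{-b}\psi\|_s\le C\|\psi/d\|\le CD$.

Write $\|\xi\|_b^2=\|\xi\|_E^2+|b|^2\|\xi\|_s^2$. Equation (A.3) becomes

$$\big(T-iA+(2b-z)N+b(z-b)W\big)(\varphi,\xi)=O\big(|b|\|\varphi\|_E\|\xi\|_E+D\|\xi\|_b\big).\tag{A.4}$$

By density this holds for all $\xi\in H_0^2$.

**Case 1: $|\Re\lambda|\ge C_0\ge2$.** Choose $b=z/2$, which removes $N$ from (A.4). Put $\mu=|b|$ and $Z=\|\varphi\|_b$. The constants in this case do not depend on $C_0$. We first show that the viscous term is small:

$$A(\varphi)\le C(\mu Z^2+D^2).\tag{A.5}$$

Let $B=T-iA+\mu^2(\cdot,\cdot)_s$ and $F=(\mu^2-b^2U'^2)\varphi$. Then $\|F\|_s\le C\mu Z$, and (A.4) says that

$$B(\varphi,\xi)=(F,\xi)_s+O(\mu Z+D)\|\xi\|_b.\tag{A.6}$$

On the $s$-interval $\{d>\delta\}$, solve the inviscid Dirichlet problem

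$$-\ddot\omega+(\mu^2+k^2U^2)\omega=F.$$

The energy estimate gives $\mu^2\|\omega\|_s\le\|F\|_s$.

Let $v_-$ and $v_+$ be positive homogeneous solutions that vanish at the left and right endpoints, respectively. Since the potential is at least $\mu^2$, we have $\dot v_-\ge\mu v_-$ and $-\dot v_+\ge\mu v_+$. The Wronskian $\dot v_-v_+-v_-\dot v_+$ dominates each of its two nonnegative terms. For $s<t$, the Green function therefore satisfies

$$|\partial_sG(s,t)|\le v_+(t)/v_+(s)\le e^{-\mu|s-t|}.$$

The case $s>t$ is symmetric. By Cauchy–Schwarz, $\|\dot\omega\|_\infty\le\mu^{-1/2}\|F\|_s\le C\sqrt\mu Z$.

Let $\eta=\zeta\omega$, where $\zeta$ now cuts off over unit $s$-length at the two ends of $\{d>\delta\}$. On $\mathbb R$,

$$-\ddot\eta+(\mu^2+k^2U^2)\eta=F+F_1,\qquad F_1=(\zeta-1)F-2\dot\zeta\dot\omega-\ddot\zeta\omega.$$

Here $F_1$ is supported in $\{d\le C\delta\}$ and $\|F_1\|_s\le C\sqrt\mu Z$. Lemma 2.1(2) and (5) give

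$$|(F_1,\xi)_s|\le C\sqrt\mu Z\|\xi\|_E,\qquad A(\eta)\le C\mu Z^2.$$

Subtracting from (A.6), we find $|B(\varphi-\eta,\xi)|\le C(\sqrt\mu Z+D)\|\xi\|_b$. Take $\xi=\varphi-\eta$ and use $|B(\xi,\xi)|\ge\|\xi\|_b^2/\sqrt2$. This proves (A.5).

Now write $b^2=\mu^2e^{2i\vartheta}$ with $|\vartheta|<\pi/2$. Then $\cos\vartheta=|\Re\lambda|/|\lambda|\ge2C_0\mu$. Put $\xi=\varphi$ in (A.4), multiply by $e^{-i\vartheta}$, and take real parts:

$$\cos\vartheta\,\big(T(\varphi)+\mu^2W(\varphi)\big)\le A(\varphi)+C(\mu Z^2+DZ).$$

Lemma 2.1(4) and (A.5) now give

$$2C_0\mu Z^2\le C_3(\mu Z^2+DZ+D^2).$$

Fix $C_0=\max\{2,C_3\}$. Then $\mu Z^2\le DZ+D^2$, so $Z\le2D/\mu$. Therefore

$$\|\phi\|\le C\|\varphi\|_s\le CZ/\mu\le C|\lambda|^2D.$$

**Case 2: $\operatorname{dist}(\lambda,[1,C_0])\le c_0$.** We show that $\|\phi\|\le CD$ when $c_0$ and $\epsilon$ are small enough. Since $\epsilon\le\nu$, this will finish the proof.

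If the claim fails, there is a sequence of solutions of (A.3) with $\epsilon\to0$, $z\to z_*\in[1/C_0,1]$ and $D=o(\|\phi\|)$. Fix a small real $b\in(0,1/(2C_0)]$, and normalize so that $\|\varphi\|_E^2+\|\varphi\|_s^2=1$. Then $D\to0$.

Take $\xi=\varphi$ in (A.4), and replace $z$ by $z_*$ at a cost of $o(1)$. Note that $\Re N(\varphi)=-\frac12(U''\varphi,\varphi)$ and $|N(\varphi)|\le\sqrt{T(\varphi)W(\varphi)}$. With all forms evaluated at $\varphi$, the imaginary and real parts give

$$A\le C\sqrt{TW}+Cb(T+A)+o(1),$$

$$T+\frac b{2C_0}W\le C\|\varphi\|^2+Cb(T+A)+o(1).$$

The constants here do not depend on $b$.

For small $b$, the first inequality gives $T+A\le C(T+\sqrt{TW})+o(1)$. The term $Cb(T+A)$ is then at most $\frac12T+Cb^2W+o(1)$, and it can be absorbed in the second inequality. With $b$ now fixed, Lemma 2.1(4) gives $1\le C\|\varphi\|^2+o(1)$. The same lemma gives $k\|\varphi\|^2\le C$, so $k$ is bounded along the sequence.

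Pass to a subsequence with $k\to k_*\ge1$ and $\varphi\rightharpoonup\varphi_*$ in $H^1(\mathbb R,ds)$. The limit is nonzero, because $\|\varphi\|^2=\int U|\varphi|^2ds$ and $U\to0$ as $s\to\pm\infty$. Letting $\epsilon\to0$ in (A.3) with smooth compactly supported test functions shows that $\phi_*=U^b\varphi_*\in H^1(\mathbb R)$ solves

$$\dot\Phi=k_*^2U^2\phi_*,\qquad\Phi=\dot\phi_*-z_*U'\phi_*.$$

Thus $\Phi\in H^1(\mathbb R)$, and $\Phi\to0$ at $\pm\infty$.

The coefficients are real, so we may assume that $\phi_*$ is real and positive somewhere. On a maximal interval $(s_1,s_2)$ of positivity, finite or not, we have $\Phi(s_1)\ge0\ge\Phi(s_2)$. But $\dot\Phi>0$ on that interval, which is a contradiction. ∎

### Proof of Lemma 4.1

For $m\in\{0,1,\dots,\infty\}$, define the linearized iteration as follows. Set $r_0=Lh$, and let $r_{n+1}$ be the point of least $V'$ norm in the affine hull of the window

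$$Hr_{n-m_n},\dots,Hr_n.$$

Let $\mathcal G_{m,n}$ be the set of $h$ for which, through step $n$, all residuals are nonzero and all windows are affinely independent. This set is open.

We show that it is nonempty. By (3.1), $H$ has norm at most $C\,Re/k^2$ on the modes $e^{\pm ikx_1}$. Fix $k$ so large that this is less than one. Choose $\psi\in H_0^2$ that is not $H^3$ in any neighborhood of an interior point $y_0$ with $U'(y_0)\ne0$. The function $\phi=K\psi$ solves

$$-i\epsilon\Delta_k^2\phi-(U\phi')'+k^2U\phi=-(U'\psi)'.$$

Inductively, $K^j\psi$ belongs to $H^{2+3j}$ but not to $H^{3+3j}$ near $y_0$. These functions are therefore linearly independent.

Let $h_*$ be a real field in these modes with wall-normal component $\Re(\psi e^{ikx_1})$. No nonzero polynomial in $Q$ annihilates $h_*$, so all its residuals $r_j$ are nonzero.

For $n-m_n<j\le n$, the residual $r_j$ has least norm in an affine space containing $Hr_{n-m_n},\dots,Hr_{j-1}$. Since $\|Hr_j\|_{V'}<\|r_j\|_{V'}$, the point $Hr_j$ lies outside that space. Each window is thus affinely independent, and $h_*\in\mathcal G_{m,n}$.

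Along any line through $h_*$, the successive coefficients, squared residual norms and window Gram determinants are rational functions of the parameter. The last two are nonzero at $h_*$. Hence all but finitely many points of the line lie in $\mathcal G_{m,n}$, which is therefore dense. By Baire's theorem, $\mathcal G=\bigcap_{m,n}\mathcal G_{m,n}$ is a dense $G_\delta$ set.

A least-squares minimizer depends continuously on affinely independent data. For $h\in\mathcal G$, induction then shows that the AAg coefficients converge as $t\to0$, and that $t^{-1}g(u_n)\to r_n$. Both terms in (1.3) tend to $\|r_{n+1}\|_{V'}/\|r_n\|_{V'}$. So for small $t$, adaptive AAg passes the test and agrees with the case $m=\infty$ through any fixed step.

For $m=\infty$, the $n$ affinely independent points $Hr_0,\dots,Hr_{n-1}$ lie in

$$\{p(H)r_0:\ p\text{ real},\ \deg p\le n,\ p(0)=0,\ p(1)=1\}.$$

This affine space has dimension at most $n-1$, so it equals their affine hull. This proves (4.2). ∎
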